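# No-Gap Second-Order Conditions for Nonlinear Exponential, Power, and Perspective Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual no-gap second-order conditions of conic optimization do not apply on the nonexposed ray of the exponential cone, or on certain rays of power cones. We close this gap for problems with $C^2$ data over any finite product of proper cones definable in an o-minimal expansion of the real exponential field. Under a local error bound, the second-order growth rate in each direction is the value of a linear conic program whose blocks are limits of linear images of the original cones. For a three-dimensional block away from the origin, the limit is an orthant, the exponential cone, or a possibly asymmetric power cone. In general this program is defined by a limit. Under Robinson's constraint qualification, we construct it by finitely many linear programs and comparisons of growth orders, provided that every nonpolyhedral block is either three-dimensional and away from the origin, or at the origin with an interior multiplier. Finally, we show that exponential cone constraints can jointly produce a finite positive curvature although no block lies on the curved boundary. The sigma term does not detect this value.

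**Keywords.** Exponential cone, power cone, perspective cone, nonlinear conic optimization, quadratic growth, sigma term.

**MSC codes.** 90C30, 90C46, 49J52, 03C64.

## 1 Introduction

The exponential cone is

$$\mathcal K_{\exp}=\operatorname{cl}\{y\in\mathbb R^3: y_3>0,\ y_2\ge y_3\exp(y_1/y_3)\}.$$

Replacing $\exp$ by another convex function gives a *perspective cone*. Power cones are examples. We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in K:=K_1\times\cdots\times K_p, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. Each $K_i$ is a *proper* cone: closed, convex, pointed, and with nonempty interior. Each $K_i$ is also *tame* in the sense of Section 2, as are all cones described by polynomials, exponentials and logarithms. When the blocks are exponential cones, (P) is a nonlinear exponential cone optimization (NECO) problem.

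A second-order condition has *no gap* if its weak form is necessary for local optimality and its strict form is equivalent to quadratic growth. The classical condition subtracts a sigma term from the Hessian of the Lagrangian. This term is the support function of a second-order tangent set. The condition has no gap for cone reducible sets and, more generally, for second-order regular sets [3, 4]. Mohammadi, Mordukhovich and Sarabi [15] extended the theory to sets that are parabolically derivable and parabolically regular.

These hypotheses require nonempty second-order tangent sets. They fail on the nonexposed ray of $\mathcal K_{\exp}$, and at the origin of the constraint $y\ge|x|^q$ with $1<q<2$. Penot [16] and Benko and Mehlitz [1] give sufficient conditions without such hypotheses. Exact conditions are also available through the second subderivative of the whole feasible set [8], [18, Theorem 13.24]. However, they leave that object to be calculated.

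Li and Fukuda [13] recently studied NECO through a smooth slack mapping. They proved that it reproduces the sigma term on the directions it represents. They also showed that the resulting sufficient condition holds only when all blocks lie on the curved boundary. The characterization of quadratic growth that they quote, from [4] and a thesis of Xu, assumes cone reducibility. They propose perspective cones as a next step.

Their work leads to the question answered here: what is the exact second-order term for these problems? It turns out that blocks interact at scales between $\|x\|^2$ and $\|x\|$, so the term cannot be calculated one block at a time. The contributions are as follows.

1. *An exact conic model.* The first-order data at a feasible point determine a linear conic system over limits of linear images of the $K_i$. Under a local error bound, it gives the exact second-order growth rate for all second-order data (Theorem 3.4). No cone reducibility, nondegeneracy or strict complementarity is assumed.

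2. *The cones of the model.* Semidefinite and second-order cones reproduce themselves. An exponential cone becomes an exponential cone, a second-order cone or an orthant. Away from the origin, every tame three-dimensional proper cone gives a limit that can be written with two exponential cones and linear constraints (Theorem 4.1 and Corollary 4.2).

3. *A finite construction.* Assume Robinson's constraint qualification at a KKT point. If each nonpolyhedral block is three-dimensional and away from the origin, or is at the origin with an interior multiplier, the growth rate is the value of an explicit power cone program (Theorem 5.2). For NECO this yields a closed formula (Corollary 5.3).

4. *Curvature missed by the sigma term.* Seven exponential cones, six at the origin and one on the nonexposed ray, can create a finite positive curvature from affine data (Theorem 6.1). Hence the closed formula cannot be extended to arbitrary blocks at the origin.

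Several tools come from earlier work. The normalization in Section 3 is the one behind Benzécri's compactness theorem [2], and a related rescaling of semidefinite factorizations appears in [6]. Section 4 uses the idea of Peterzil and Steinhorn [17] that an unbounded definable curve in a group produces a subgroup. The classification of invariant plane convex domains needed there is classical [12]. Section 5 is modeled on facial reduction [5] and on the composition of residual functions in the error bounds of Lindstrom, Lourenço and Pong [14].

Section 2 fixes notation and introduces two running examples. Sections 3–6 prove the four results in order, and Section 7 discusses their scope.

## 2 Preliminaries

We write $y^{(i)}$ for the $i$th block of $y$, $K^\circ$ for the polar cone, $T_K(y)$ for the tangent cone, and $s_+=\max\{s,0\}$. Sets converge in the Painlevé–Kuratowski sense. We use the following fact [18, Proposition 4.15]:

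$$\text{if convex sets } X_t\to X \text{ and } y_t\to y\in\operatorname{int}X,\ \text{ then } y_t\in X_t \text{ for small } t. \tag{1}$$

### 2.1 Tame sets

Fix an o-minimal expansion of the real field that contains $\exp$. The real exponential field is one [19]. A set or function is *tame* if it is definable in this structure with real parameters. We do not assume that $f$ or $g$ is tame.

We need two standard facts [9]. A tame family of nonempty sets has a tame selection. A tame function on $(0,t_0)$ is monotone and $C^1$ near $0$, so it has a limit in $[-\infty,\infty]$. Applied to distance functions, the second fact shows that every tame family of closed cones converges as $t\downarrow0$.

For positive tame functions of $t$, write $\varepsilon\ll\delta$ if $\varepsilon/\delta\to0$. Write $\varepsilon\asymp\delta$ if the ratio has a finite positive limit.

Let $\varphi$ be tame and convex near $0$, with $\varphi(u)=0$ for $u\le0$ and $\varphi(u)>0$ for $u>0$. By convexity and l'Hôpital's rule,

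$$q:=\lim_{u\downarrow0}\frac{u\varphi'(u)}{\varphi(u)}=\lim_{u\downarrow0}\frac{\log\varphi(u)}{\log u}\in[1,\infty].$$

We call $q$ the *index* of $\varphi$. If $q<\infty$, integration of $\varphi'/\varphi$ gives

$$\varphi(su)/\varphi(u)\to s_+^q\qquad(u\downarrow0). \tag{2}$$

The convergence is locally uniform in $s\in\mathbb R$, because these functions of $s$ are monotone.

### 2.2 KKT conditions and regularity conditions

Let $F$ be the feasible set. We translate the point under study to $0\in F$ and assume $f(0)=0$. Put

$$\bar y=g(0),\qquad A=Dg(0),\qquad c=Df(0),\qquad \eta_d=D^2g(0)[d,d].$$

We delete inactive blocks, so that $\bar y^{(i)}\in\partial K_i$ for every $i$. The Lagrangian is $L=f+\langle\lambda,g\rangle$. The multiplier set and critical cone are

$$\Lambda=\{\lambda\in K^\circ:\langle\lambda,\bar y\rangle=0,\ c+\lambda^\top A=0\},\qquad C=\{d:Ad\in T_K(\bar y),\ cd=0\}.$$

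The *error bound* holds if $\operatorname{dist}(x,F)=O(\operatorname{dist}(g(x),K))$ near $0$. It follows from *Robinson's constraint qualification* [4]. In our setting that condition has the equivalent forms

$$\operatorname{Im}A+K+\mathbb R\bar y=\mathbb R^m,\qquad\qquad Ae\in\operatorname{int}T_K(\bar y)\ \text{ for some } e.$$

Our aim is to calculate the *second-order growth rate*

$$Q(d)=\liminf_{t\downarrow0,\ d'\to d,\ td'\in F}\frac{f(td')}{t^2/2},$$

which is $+\infty$ if there are no such sequences. The function $Q$ is lower semicontinuous, and it is nonnegative at a local minimizer. *Quadratic growth* means that $f(x)\ge\kappa\|x\|^2$ on $F$ near $0$ for some $\kappa>0$. By compactness of the unit sphere, it holds exactly when $Q(d)>0$ for all $d\ne0$.

**Example 2.1 (A chain on the nonexposed ray).** For $p\ge2$, consider the constraints

$$x_0\ge0,\qquad (x_{i-1},1,x_i)\in\mathcal K_{\exp}\quad(i=1,\dots,p),$$

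with objective $f_1=x_p-\|x\|^2$ or $f_2=x_1^2+\dots+x_p^2$.

**Example 2.2 (Two power cones).** For $a,b\in(1,2)$ and $\rho\in\mathbb R$, minimize $x_2-\rho x_0^2$ subject to $x_1\ge|x_0|^a$ and $x_2\ge|x_1|^b$.

In both examples the origin is a KKT point satisfying Robinson's constraint qualification. We return to them in Section 5.4.

## 3 An exact conic model

### 3.1 Balanced scalings

We add a block $K_0=\mathbb R_+$ for the objective and set $\widehat K=K_0\times K$. For $\xi=(\xi_0,d,\eta,\theta)\in\mathbb R^N$, where $N=n+m+2$, define

$$M_t\xi=\bigl(\tfrac12t^2\theta-t\,cd,\ \ \xi_0\bar y+tAd+\tfrac12t^2\eta\bigr).$$

This linear map is onto for $t>0$. Let

$$Z_t=M_t^{-1}(\widehat K),\qquad E_t=\{(d,\eta,\theta):(1,d,\eta,\theta)\in Z_t\}.$$

These sets depend only on the first-order data $(\bar y,A,c)$. Their description degenerates as $t\downarrow0$. We repair this by changing coordinates in each block.

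**Definition 3.1.** A *scaling* is a family of invertible block diagonal matrices $G_t=\operatorname{Diag}(G_t^0,\dots,G_t^p)$ such that, as $t\downarrow0$:

- each $G_t^iK_i$ converges to a proper cone $K_i^\infty$;
- the graph of $G_tM_t$ converges to a linear subspace $S$.

Put $K^\infty=K_0^\infty\times\dots\times K_p^\infty$. The scaling is *balanced* if:

- **(B1)** some $(\xi,z)\in S$ has $z\in\operatorname{int}K^\infty$;
- **(B2)** $(0,z)\in S$ and $z\in K^\infty$ imply $z=0$.

The *conic model* of a balanced scaling is

$$E=\{(d,\eta,\theta):((1,d,\eta,\theta),z)\in S\text{ for some }z\in K^\infty\}.$$

Conditions (B1) and (B2) concern only the limit. The next lemma shows that they certify its exactness.

**Lemma 3.2.** *For every balanced scaling, $E_t\to E$. In particular, $E$ is closed and does not depend on the scaling.*

*Proof.* Let $Z$ be the projection of $S\cap(\mathbb R^N\times K^\infty)$ to $\mathbb R^N$. We show that $Z_t\to Z$.

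Suppose $t_k\downarrow0$ and $Z_{t_k}\ni\xi_k\to\xi$. The vectors $z_k=G_{t_k}M_{t_k}\xi_k$ are bounded. Otherwise a cluster point of $(\xi_k,z_k)/\|z_k\|$ would violate (B2). A cluster point of $z_k$ then shows that $\xi\in Z$.

Conversely, let $(\xi,z)\in S$ with $z\in\operatorname{int}K^\infty$. It is a limit of points $(\xi_t,G_tM_t\xi_t)$, and $\xi_t\in Z_t$ for small $t$ by (1). By (B1), such pairs are dense in $S\cap(\mathbb R^N\times K^\infty)$. Hence $Z_t\to Z$. Dividing by the coordinate $\xi_0$ gives $E_t\to E$. ∎

**Proposition 3.3.** *A balanced scaling exists.*

*Proof.* *Step 1: a central point.* The intersection $B_t$ of $Z_t$ with the closed unit ball is a convex body. By the Minkowski–Radon inequality, its centroid $\xi$ satisfies $(N+1)\xi-B_t\subseteq NB_t$. Thus there is a tame selection $\xi_t\in B_t$ with

$$(N+1)\xi_t-B_t\subseteq Z_t. \tag{3}$$

Put $z_t=M_t\xi_t$. Since $M_tB_t$ meets $\operatorname{int}\widehat K$, (3) gives $z_t\in\operatorname{int}\widehat K$.

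*Step 2: centering the blocks.* We claim that there are tame families $G_t^i$ such that

$$G_t^iK_i\to K_i^\infty\ \text{ with } K_i^\infty \text{ proper},\qquad \lim_{t\downarrow0}G_t^iz_t^{(i)}\in\operatorname{int}K_i^\infty. \tag{4}$$

The set $O_t=\{y:z_t^{(i)}\pm y\in K_i\}$ is a symmetric convex body containing $z_t^{(i)}$. By John's theorem and tame selection, we can arrange

$$\mathbb B\subseteq G_t^iO_t\subseteq\sqrt m\,\mathbb B,$$

where $\mathbb B$ is the unit ball. Then $G_t^iz_t^{(i)}$ has a finite limit $z$, and the limit cone $K_i^\infty$ contains $z+\mathbb B$.

To see that this cone is pointed, suppose $\pm y\in K_i^\infty$. For every $s>0$ the points $z\pm sy$ are interior. By (1), $sy\in G_t^iO_t$ for small $t$. Thus $s\|y\|\le\sqrt m$ for all $s$, so $y=0$.

*Step 3: every tame choice satisfying (4) is balanced.* The graphs converge to a subspace $S$ by tameness. The limit $(\xi^\infty,z^\infty)$ of $(\xi_t,G_tz_t)$ gives (B1).

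By (3), each $y\in G_tM_tB_t$ satisfies

$$y\in G_t\widehat K,\qquad (N+1)G_tz_t-y\in G_t\widehat K.$$

Since $K^\infty$ is pointed, the sets $G_tM_tB_t$ are uniformly bounded for small $t$.

Now let $(0,z)\in S$ with $z\in K^\infty$. For $s>0$, the point $(\xi^\infty/2,\ z^\infty/2+sz)$ of $S$ is a limit of graph points. By (1), their first components eventually lie in $B_t$. Hence $z^\infty/2+sz$ is bounded independently of $s$. This forces $z=0$ and proves (B2). ∎

### 3.2 No-gap conditions

Define

$$V(d)=\nabla^2f(0)[d,d]+\inf\{\theta:(d,\eta_d,\theta)\in E\},$$

$$\Sigma(\lambda,d)=\inf\{\theta-\langle\lambda,\eta\rangle:(d,\eta,\theta)\in E\}.$$

Both infima are linear conic programs over $K^\infty$.

**Theorem 3.4 (No-gap conditions).** *Let the $K_i$ be tame proper cones and let $f,g$ be $C^2$.*

1. *One always has $V\le Q$. Moreover, $V(d)>0$ for all $d\ne0$ if and only if, for some $\kappa>0$,*
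$$\max\{f(x),\operatorname{dist}(g(x),K)\}\ge\kappa\|x\|^2\quad\text{near }0. \tag{5}$$
2. *Under the error bound, $V=Q$. Thus $V\ge0$ is necessary for local optimality, and quadratic growth is equivalent to $V(d)>0$ for all $d\ne0$.*
3. *If Robinson's constraint qualification holds and $\Lambda\ne\emptyset$, then $\Sigma(\lambda,d)\in[0,\infty]$ for $\lambda\in\Lambda$, and*
$$Q(d)=\max_{\lambda\in\Lambda}\bigl\{\nabla^2_{xx}L(0,\lambda)[d,d]+\Sigma(\lambda,d)\bigr\}.$$

Property (5) defines an essential local minimizer of second order; see [10, 1].

*Proof.* The set $E$ is closed and is preserved by increasing $\theta$. So, for real $\rho$, the inequality $V(d)\le\rho$ means that

$$(d,\ \eta_d,\ \rho-\nabla^2f(0)[d,d])\in E.$$

By Lemma 3.2 and Taylor's formula, this holds exactly when there are $t_k\downarrow0$ and $d_k\to d$ with

$$f(t_kd_k)\le\tfrac12t_k^2\rho+o(t_k^2),\qquad \operatorname{dist}(g(t_kd_k),K)=o(t_k^2). \tag{6}$$

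The inequality $Q(d)\le\rho$ is the same statement with distance zero. Hence $V\le Q$. Also, (5) fails exactly when (6) holds with $\rho=0$ for some $d\neq0$. This proves part 1.

Under the error bound, the points in (6) can be made feasible by a change of size $o(t_k^2)$. This changes $f$ by $o(t_k^2)$ and proves part 2.

For part 3, fix $d$ and consider the convex function $h(\eta)=\inf\{\theta:(d,\eta,\theta)\in E\}$. Pairing the constraint of $E_t$ with $\lambda\in\Lambda$ gives $\theta\ge\langle\lambda,\eta\rangle$. This passes to the limit, so $h>-\infty$ and $\Sigma\ge0$.

We claim that

$$h(\eta-Aw+k+s\bar y)\le h(\eta)+cw\qquad(w\in\mathbb R^n,\ k\in K,\ s\in\mathbb R). \tag{7}$$

Take $E_t\ni(d_t,\eta_t,\theta_t)\to(d,\eta,\theta)$ and put $y_t=\bar y+tAd_t+\frac12t^2\eta_t$. For small $t$ we have $(1+\frac12t^2s)y_t+\frac12t^2k\in K$. Therefore

$$(d_t+\tfrac12tw,\ \eta_t-Aw+k+sy_t,\ \theta_t+cw)\in E_t,$$

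and (7) follows in the limit.

By (7) and Robinson's constraint qualification, $h$ is identically $+\infty$ or finite everywhere. In the first case both sides of the asserted formula are $+\infty$. In the second case $h$ has a subgradient $\lambda$ at $\eta_d$. Then (7) gives $\langle\lambda,-Aw+k+s\bar y\rangle\le cw$ for all $w,k,s$, so $\lambda\in\Lambda$. This multiplier gives equality in

$$h(\eta_d)\ge\langle\lambda,\eta_d\rangle+\Sigma(\lambda,d),$$

an inequality valid for every $\lambda$. Part 2 completes the proof. ∎

Thus $\Sigma$ takes the place of the negative sigma term. It depends on the whole map $A$, and not only on the direction $Ad$.

## 4 The limit cones

We next identify the cones in the model. For $0<\gamma<1$ and a closed interval $I\ni0$ other than $\{0\}$ and $\mathbb R$, put

$$P_{\gamma,I}=\operatorname{cl}\{y:y_1,y_2>0,\ y_3\in y_1^\gamma y_2^{1-\gamma}I\}.$$

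For $I=[-1,1]$ this is the usual power cone. If also $\gamma=\frac12$, it is a second-order cone. Recall that a cone is *homogeneous* if its linear automorphisms act transitively on its interior. Orthants, second-order cones and semidefinite cones are homogeneous.

**Theorem 4.1 (Classification).** *A balanced scaling can be chosen so that the following hold, up to linear isomorphism.*

1. *If $K_i$ is homogeneous, then $K_i^\infty=K_i$.*
2. *If $K_i=\mathcal K_{\exp}$, then $K_i^\infty$ is $\mathcal K_{\exp}$, a second-order cone, or $\mathbb R^3_+$.*
3. *If $K_i$ is three-dimensional, then $K_i^\infty$ is $\mathbb R^3_+$, $\mathcal K_{\exp}$, or some $P_{\gamma,I}$. When $\bar y^{(i)}=0$, it may also be $K_i$.*

*Proof.* By Step 3 of Proposition 3.3, we may use any tame matrices satisfying (4). We drop the block index.

*Part 1.* Select automorphisms sending $z_t$ to a fixed interior point.

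*Part 2.* Write $z_t=a(r-\rho,e^r,1)$, where $a,\rho>0$ and $r$ are tame functions of $t$. The automorphism

$$y\mapsto a^{-1}(y_1-ry_3,\ e^{-r}y_2,\ y_3) \tag{8}$$

sends $z_t$ to $(-\rho,1,1)$. If $\rho$ has a finite positive limit, this already gives (4).

If $\rho\to\infty$, also divide $y_1$ by $\rho$. The cones converge to $\{y_1\le0,\ y_2,y_3\ge0\}$, and the point becomes $(-1,1,1)$.

If $\rho\to0$, follow (8) by

$$y\mapsto\bigl(y_1/\sqrt\rho,\ (y_2-y_1-y_3)/\rho,\ y_3\bigr).$$

We obtain the perspective cones of $(e^{\sqrt\rho u}-1-\sqrt\rho u)/\rho$. They converge to the perspective cone of $u^2/2$, and the point converges to $(0,1,1)$.

*Part 3.* Put $H_t=G_t/|\det G_t|^{1/3}$. If $H_t$ is bounded, it converges to an invertible matrix $H$, and $K^\infty=HK$.

This case is impossible when $\bar y\ne0$. Indeed, $z_t$ converges to a multiple of $\bar y$. The multiple is positive by (3), applied to $(1,0,0,0)\in B_t$. So $H_tz_t$ tends to a nonzero boundary point of $K^\infty$, while its positive multiple $G_tz_t$ tends to an interior point.

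Now suppose $\|H_t\|\to\infty$. Let $\Gamma$ be the group of automorphisms of $K^\infty$ with determinant $\pm1$. Fix any operator norm and any $R>1$. By continuity, for small $t$ there is $s<t$ with $\|H_sH_t^{-1}\|=R$. These matrices map $H_tK$ to $H_sK$, so a cluster point is an element of $\Gamma$ of norm $R$.

The Lie group $\Gamma$ has countably many components. If its identity component were compact, it would preserve an inner product. The corresponding operator norm would then take only countably many values on $\Gamma$, a contradiction. A noncompact connected Lie group contains a closed subgroup isomorphic to $\mathbb R$. Thus $K^\infty$ is invariant under an unbounded flow $\exp(sX)$ with $\operatorname{tr}X=0$.

We go through the real Jordan forms of $X$. In each case we use that $K^\infty$ is pointed and contains all limiting directions of the orbits of its points.

*Case 1: nonreal eigenvalues.* Their real part is nonzero because the flow is unbounded. A generic orbit then has two opposite limiting directions, which is impossible.

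*Case 2: $X$ is nilpotent of rank one.* The orbits $y+sXy$ again have opposite limiting directions.

*Case 3: $X$ is diagonalizable with a repeated eigenvalue.* The cone contains the projections of its points onto both eigenspaces. It is the product of a ray and a proper plane cone, hence an orthant.

*Case 4: distinct real eigenvalues $\chi_1>\chi_3>\chi_2$.* Use eigencoordinates. Letting $s\to\pm\infty$ shows, after sign changes, that $y_1,y_2\ge0$ on $K^\infty$ and that $e_1,e_2\in K^\infty$. Write $\chi_3=\gamma\chi_1+(1-\gamma)\chi_2$. The flow and the positive scalars act transitively on the positive pairs $(y_1,y_2)$, and they preserve $y_3/(y_1^\gamma y_2^{1-\gamma})$. Hence $K^\infty=P_{\gamma,I}$ with $I=\{s:(1,1,s)\in K^\infty\}$.

*Case 5: a Jordan block of size two and a different eigenvalue.* Up to scalars and a change of time, the flow is $(y_1+sy_3,\ e^sy_2,\ y_3)$. As before, we may assume $y_2,y_3\ge0$ and $e_2\in K^\infty$. Where $y_3>0$, membership depends only on the invariant $y_2/(y_3e^{y_1/y_3})$. Its admissible values form an interval $[\kappa,\infty)$. Pointedness gives $\kappa>0$, so the cone is isomorphic to $\mathcal K_{\exp}$.

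*Case 6: a Jordan block of size three.* The flow is $(y_1+sy_2+\frac12s^2y_3,\ y_2+sy_3,\ y_3)$. We may assume $y_3\ge0$ and $e_1\in K^\infty$. Where $y_3>0$, the cone is given by $y_1/y_3-y_2^2/(2y_3^2)\ge\kappa$, and $\kappa$ is finite by pointedness. This is a second-order cone. ∎

The automorphism (8) shifts the variable $r$ of the slack mapping in [13]. There, multipliers are recovered by testing all values of $r$ at a fixed cone point. Here, $r$ is allowed to diverge as $t\downarrow0$.

Geometric means have a known exponential cone representation [7, 20]. The conditions $y_1,y_2\ge0$ and $s\le y_1^\gamma y_2^{1-\gamma}$ hold exactly when there are $\nu,\pi_1,\pi_2$ with

$$(\pi_1,y_1,\nu),\ (\pi_2,y_2,\nu)\in\mathcal K_{\exp},\qquad s=\nu+\gamma\pi_1+(1-\gamma)\pi_2. \tag{9}$$

This follows from $\max_{\nu>0}\{\nu+\nu\log(G/\nu)\}=G$ for $G>0$. Adding the polyhedral constraint $(s,y_3)\in\operatorname{cl}\operatorname{cone}(\{1\}\times I)$ represents $P_{\gamma,I}$. We obtain the following.

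**Corollary 4.2.** *If every $K_i$ has dimension at most three, then $E$ is the projection of a system consisting of linear constraints, at most $2p$ exponential cones, and at most one copy of each $K_i$ with $\bar y^{(i)}=0$.*

## 5 A finite construction

In this section we assume Robinson's constraint qualification and $\Lambda\ne\emptyset$. We also assume that each block has one of the following types:

- **(a)** $K_i$ is three-dimensional and $\bar y^{(i)}\ne0$;
- **(b)** $K_i$ is polyhedral;
- **(c)** $\bar y^{(i)}=0$, and some $\lambda\in\Lambda$ has $\lambda^{(i)}\in\operatorname{int}K_i^\circ$.

No complementarity condition is imposed on blocks of types (a) and (b).

### 5.1 Local inequalities and scales

**Lemma 5.1.** *Near $\bar y$, the constraints of types (a) and (b) are equivalent to finitely many inequalities*

$$\frac{\alpha_j(y)}{\mu_j(y)}\ge\varphi_j\!\left(\frac{\beta_j(y)}{\mu_j(y)}\right),\qquad j\in J. \tag{10}$$

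*Here $\alpha_j\neq0$ and $\beta_j$ are linear forms vanishing at $\bar y$, and $\mu_j$ is affine with $\mu_j(\bar y)=1$. Each $\varphi_j$ is tame and convex near $0$, vanishes for $u\le0$, and is $o(u)$. The tangent cone of these blocks is $\{v:\alpha_j(v)\ge0,\ j\in J\}$.*

*Proof.* For type (b), take the active inequalities with $\varphi_j=0$.

For type (a), choose a linear form $\mu$ that is positive on $K_i\setminus\{0\}$ and has $\mu(\bar y^{(i)})=1$. The section $\mu=1$ is a plane convex body. Near $\bar y^{(i)}$ it is an epigraph $a\ge\psi(b)$, where $a,b$ are linear forms vanishing at $\bar y^{(i)}$ and $\psi$ is finite and convex near $0$. With the one-sided derivatives $\psi'_\pm(0)$, take

$$\alpha_\pm=a-\psi'_\pm(0)b,\qquad\beta_\pm=\pm b,\qquad\varphi_\pm(u)=\psi(\pm u)\mp\psi'_\pm(0)u\quad(u\ge0).\qquad∎$$

Fix any description with these properties, and put $A_j=\alpha_j\circ A$ and $B_j=\beta_j\circ A$.

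If $Ad\in T_K(\bar y)$ and $\lambda\in\Lambda$, then $cd=-\sum_i\langle\lambda^{(i)},(Ad)^{(i)}\rangle$ is a sum of nonnegative terms. Consequently the critical cone is polyhedral:

$$C=\{d:cd\le0,\ \ A_jd\ge0\ (j\in J),\ \ (Ad)^{(i)}=0\text{ for blocks of type (c)}\}. \tag{11}$$

The construction rests on a simple observation. If the left side of (10) is $O(\varepsilon)$, then $\beta_j(y)$ is at most of order $\varphi_j^{-1}(\varepsilon)$. This new bound may force other left sides to be small.

**Construction.** Start with $C_0=C$ and $\varepsilon_0=t^2/2$. Suppose we have $C_0\supseteq\dots\supseteq C_l$ and $\varepsilon_0\ll\dots\ll\varepsilon_l\ll t$.

1. If $A_j$ vanishes on $C_l$, let $\ell(j)$ be the first index for which $A_j$ vanishes on $C_{\ell(j)}$. If also $\varphi_j$ is not identically zero near $0$, put $\delta_j=\varphi_j^{-1}(\varepsilon_{\ell(j)})$.
2. If some $\delta_j$ satisfies $\varepsilon_l\ll\delta_j\ll t$, let $\varepsilon_{l+1}$ be one of smallest order among them. Put
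$$C_{l+1}=\{d\in C_l:B_jd\le0\text{ whenever }\delta_j\asymp\varepsilon_{l+1}\},$$
and repeat.
3. Otherwise stop. Put $k=l$, $\varepsilon_{k+1}=t$ and $C_{k+1}=\{0\}$. Set $\ell(j)=k+1$ wherever $\ell(j)$ is still undefined.

Each $j$ is used in step 2 at most once, so $k\le|J|$. Whether a form vanishes on $C_l$ is decided by linear programming.

Since $\varphi_j(u)=o(u)$, we have $\delta_j\gg\varepsilon_{\ell(j)}$. Thus, whenever $\delta_j$ is defined and is $O(t)$, there is a unique index $\ell'(j)$ with

$$\delta_j\asymp\varepsilon_{\ell'(j)},\qquad\ell(j)<\ell'(j)\le k+1.$$

For such $j$ we have $\varphi_j(Rt)\ge t^2/2$ for some constant $R$ and small $t$. The index $q_j$ of $\varphi_j$ therefore lies in $[1,2]$. By (2),

$$\kappa_j:=\lim_{t\downarrow0}\varphi_j(\varepsilon_{\ell'(j)})/\varepsilon_{\ell(j)}\in(0,\infty).$$

We call $j$ *effective* if $\ell'(j)$ is defined and $B_j$ vanishes on $C_{\ell'(j)}$.

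### 5.2 The explicit formula

**Theorem 5.2 (Explicit growth rate).** *Under the assumptions of this section, $Q(d)$ is the optimal value of the following convex program in $x^0,\dots,x^k\in\mathbb R^n$:*

$$\begin{aligned}
\text{minimize}\quad&\nabla^2f(0)[d,d]+cx^0\\
\text{subject to}\quad&v^0\in T_K(\bar y),\qquad x^l\in C_{l-1}\quad(1\le l\le k+1),\\
&\alpha_j(v^{\ell(j)})\ge\kappa_j\,(B_jx^{\ell'(j)})_+^{q_j}\quad(j\text{ effective}).
\end{aligned}\tag{12}$$

*Here $x^{k+1}=d$, $v^0=Ax^0+\eta_d$, and $v^l=Ax^l$ for $l\ge1$.*

*Proof.* Write (10) at $y=g(x)$ as $a_j(x)\ge\varphi_j(b_j(x))$. Consider points

$$x=\sum_{l=0}^{k+1}\varepsilon_lx_t^l,\qquad x_t^l\to x^l,\qquad x_t^l\in\operatorname{span}C_{l-1}\quad(l\ge1), \tag{13}$$

with $x^{k+1}=d$. A form vanishing on $C_l$ annihilates all terms of index greater than $l$. Taylor's formula therefore gives

$$\begin{aligned}
f(x)/\varepsilon_0&\to\nabla^2f(0)[d,d]+cx^0,\\
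a_j(x)/\varepsilon_{\ell(j)}&\to\alpha_j(v^{\ell(j)}),\\
b_j(x)/\varepsilon_l&\to B_jx^l&&\text{if }l\ge1\text{ and }B_j\text{ vanishes on }C_l,\\
g^{(i)}(x)/\varepsilon_0&\to(v^0)^{(i)}&&\text{for blocks of type (c).}
\end{aligned}\tag{14}$$

For effective $j$, (2) also gives

$$\varphi_j(b_j(x))/\varepsilon_{\ell(j)}\to\kappa_j(B_jx^{\ell'(j)})_+^{q_j}. \tag{15}$$

*The value of (12) is at most $Q(d)$.* Assume $Q(d)<\infty$. Take a sequence of feasible points $x=td'$ with $t\downarrow0$, $d'\to d$ and $f(x)/\varepsilon_0\to Q(d)$. We first prove by induction that

$$\operatorname{dist}(x,C_l)=O(\varepsilon_l)\qquad(0\le l\le k). \tag{16}$$

We have $cx\le O(\varepsilon_0)$ and $A_jx\ge-O(\varepsilon_0)$. For $\lambda\in\Lambda$,

$$\langle\lambda,g(x)\rangle=-cx+O(\varepsilon_0)\ge-O(\varepsilon_0),$$

and each block contributes a nonpositive term. For a block of type (c), an interior multiplier gives $g^{(i)}(x)=O(\varepsilon_0)$, and hence $(Ax)^{(i)}=O(\varepsilon_0)$. Hoffman's error bound [11] for (11) proves (16) for $l=0$.

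For $l\ge1$, the cone $C_l$ is defined by (11) and the inequalities $B_jd\le0$ with $\ell'(j)\le l$. For such $j$, the induction hypothesis at $\ell(j)<l$ gives $a_j(x)=O(\varepsilon_{\ell(j)})$. By convexity, for some $R\ge1$,

$$\varphi_j(b_j(x))\le R\varphi_j(\delta_j)\le\varphi_j(R\delta_j).$$

Thus $B_jx\le R\delta_j+O(t^2)=O(\varepsilon_l)$. Hoffman's bound again gives (16).

Let $\pi_l$ be the projection of $x$ onto $C_l$, and put $\pi_{-1}=x$. By (16), the vectors $x_t^l=(\pi_{l-1}-\pi_l)/\varepsilon_l$ are bounded. Along a subsequence they satisfy (13), with $x^{k+1}=d\in C_k$. By (14) and (15), their limits have objective value $Q(d)$ and satisfy the effective inequalities. They also satisfy $\alpha_j(v^0)\ge0$ when $\ell(j)=0$, and $(v^0)^{(i)}\in K_i$ for blocks of type (c).

It remains to meet the other constraints. Adding an element of $C_l$ to $x^l$, for $l\le k$, changes neither the objective nor the conditions just obtained. For $1\le l\le k$, the limit $x^l$ lies in the polyhedral cone $C_{l-1}-C_l$, so such an addition moves it into $C_{l-1}$. Finally, add to $x^0$ a large multiple of a point of $\operatorname{ri}C_0$. This makes $\alpha_j(v^0)\ge0$ whenever $\ell(j)\ge1$. The resulting point is feasible for (12).

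*The value of (12) is at least $Q(d)$.* Take a feasible point of (12). Choose $e^0$ with $Ae^0\in\operatorname{int}T_K(\bar y)$, and choose $e^l\in\operatorname{ri}C_{l-1}$ for $l\ge1$. Then $A_je^{\ell(j)}>0$ for every $j$.

Replace each $x^l$, including $d$, by $x^l+s^{l+1}e^l$ with small $s>0$. The left side of an effective inequality increases by an amount of order $s^{\ell(j)+1}$. Its right side changes by $O(s^{\ell'(j)+1})$, and $\eta_d$ changes by $O(s^{k+2})$. So the effective inequalities become strict, and

$$v^0\in\operatorname{int}T_K(\bar y),\qquad x^l\in\operatorname{ri}C_{l-1}\ \ (l\ge1),\qquad\alpha_j(v^{\ell(j)})>0\ \ (j\in J).$$

We claim that $x(t)=\sum_l\varepsilon_lx^l$ is feasible for small $t$. Blocks of type (c) and effective inequalities are covered by (14) and (15). For the other $j$, it suffices to show that $\varphi_j(b_j(x(t)))=o(\varepsilon_{\ell(j)})$.

Suppose first that $\ell'(j)$ is defined. Let $l$ be the first index for which $B_j$ vanishes on $C_l$. Since $j$ is not effective, $l>\ell'(j)$. Thus $B_j$ is nonpositive and not identically zero on $C_{l-1}$, so $B_jx^l<0$. By (14), $b_j(x(t))<0$, and $\varphi_j$ vanishes there.

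Suppose next that $\ell'(j)$ is undefined. Then $\varphi_j$ is zero near $0$, or $\ell(j)=k+1$, or $\delta_j\gg t$. We have $b_j(x(t))=O(t)$. The estimate is trivial in the first case and follows from $\varphi_j(u)=o(u)$ in the second. In the third it follows from $\varphi_j(s\delta_j)\le s\varphi_j(\delta_j)$ for $0\le s\le1$.

The claim and (14) bound $Q$ at the perturbed direction by the perturbed objective value. Letting $s\downarrow0$ and using lower semicontinuity of $Q$ finishes the proof. ∎

### 5.3 The exponential cone

Let $I_{\rm ne}$ index the exponential blocks with $\bar y^{(i)}=(0,\bar y_2^{(i)},0)\ne0$. These lie on the nonexposed ray. Let $I_{\rm curv}$ index the blocks on the curved boundary, where $\bar y^{(i)}=\bar y_3^{(i)}(r_i,e^{r_i},1)\neq0$. Set $D_0=C$ and

$$D_{l+1}=\bigl\{d\in D_l:(Ad)^{(i)}_1\le0\text{ for every }i\in I_{\rm ne}\text{ such that }(A\,\cdot)^{(i)}_3\text{ vanishes on }D_l\bigr\}.$$

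After at most $|I_{\rm ne}|$ steps this sequence reaches a fixed cone $D_*$.

**Corollary 5.3.** *Let every block be an exponential cone or a half-line. Assume Robinson's constraint qualification and $\Lambda\ne\emptyset$, and assume that every exponential block at the origin has type (c). Then $Q=+\infty$ outside $D_*$. For $d\in D_*$ and $v=Ad$,*

$$Q(d)=\max_{\lambda\in\Lambda}\Bigl\{\nabla_{xx}^2L(0,\lambda)[d,d]+\sum_{i\in I_{\rm curv}}\frac{\lambda_1^{(i)}}{\bar y_3^{(i)}}\bigl(v_1^{(i)}-r_iv_3^{(i)}\bigr)^2\Bigr\}. \tag{17}$$

*Quadratic growth holds if and only if (17) is positive on $D_*\setminus\{0\}$.*

*Proof.* We use the following descriptions (10), in which $\mu$ is a constant multiple of the denominator shown.

- In the relative interior of the flat face, the constraint is $y_3\ge0$.
- At $(\bar y_1,0,0)$ with $\bar y_1<0$, the constraints are $y_3\ge0$ and $y_2/(-y_1)\ge\varphi(y_3/(-y_1))$, where $\varphi(u)=ue^{-1/u}$.
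- On the nonexposed ray, the constraint is $y_3/y_2\ge\varphi(y_1/y_2)$, where $\varphi^{-1}(s)=s\log(1/s)$.
- On the curved boundary, take $\mu=y_3/\bar y_3$ and
$$\alpha_\pm=\frac{y_2-e^r(y_1+(1-r)y_3)}{\bar y_3},\qquad\beta_\pm=\pm\frac{y_1-ry_3}{\bar y_3},\qquad\varphi_\pm(u)=e^r(e^{\pm u}-1\mp u).$$

Put $\tau=\log(1/t)$. Suppose $\ell(j)=l$ and $\varepsilon_l\asymp t^2\tau^l$. The last three descriptions give, respectively,

$$\delta_j\asymp1/\tau,\qquad\delta_j\asymp t^2\tau^{l+1},\qquad\delta_j\asymp t\tau^{l/2}.$$

By induction, only nonexposed blocks enter step 2 of the construction. Hence $\varepsilon_l\asymp t^2\tau^l$ and $C_l=D_l$ for $l\le k$, with $C_k=D_*$.

A curved inequality is effective exactly when $\ell(j)=0$. In that case $\ell'(j)=k+1$, $q_j=2$ and $\kappa_j=e^r$. Every effective nonexposed inequality has $\ell'(j)\le k$. It is therefore optimal to take $x^1=\dots=x^k=0$ in (12).

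The remaining constraint is $Ax^0+\eta_d-\omega\in T_K(\bar y)$. Here

$$\omega^{(i)}=\bigl(0,\ e^{r_i}(v_1^{(i)}-r_iv_3^{(i)})^2/\bar y_3^{(i)},\ 0\bigr)$$

on the effective curved blocks, and $\omega^{(i)}=0$ elsewhere. By conic duality under Robinson's constraint qualification, the infimum of $cx^0$ is $\max_{\lambda\in\Lambda}\langle\lambda,\eta_d-\omega\rangle$.

On a curved block, $\lambda_1^{(i)}=-e^{r_i}\lambda_2^{(i)}$. If the block is not effective, then $\lambda^{(i)}=0$, because $\langle\lambda^{(i)},(A\,\cdot)^{(i)}\rangle$ vanishes on $C$. This gives (17). ∎

The sum in (17) is the curved-boundary contribution calculated in [13]. The new ingredient is the cone $D_*$ on which it must be tested.

### 5.4 Solutions of the running examples

**Example 2.1 (continued).** For $f_1$, we find

$$D_l=\{d\ge0:d_{p-l}=\dots=d_p=0\}.$$

Thus all $p$ steps are needed, $D_*=\{0\}$, and quadratic growth holds. In the critical direction $d=(1,0,\dots,0)$, however, the Hessian is negative. Each block has either zero multiplier or zero direction, so the second subderivative of the indicator of $K$ is zero there. The sufficient condition built from that subderivative is therefore not necessary.

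For $f_2$, the multiplier is zero and $D_*=\mathbb R_+^{p+1}$. The same direction has $Q(d)=0$, so quadratic growth fails. Its second-order tangent set is empty. The sigma-term expression of [13] is then $+\infty$, and it is positive in all other nonzero critical directions as well. Without cone reducibility, that condition does not imply quadratic growth.

**Example 2.2 (continued).** Here $C_0=\{d_1\ge0,\ d_2=0\}$, $\varepsilon_1=(t^2/2)^{1/b}$ and $C_1=\{d_1=d_2=0\}$. The first block has $\delta_j=(t^2/2)^{1/(ab)}$.

If $ab<2$, then $C_2=\{0\}$ and quadratic growth holds for every $\rho$. If $ab>2$, then $Q(d)=-2\rho d_0^2$ on $C_1$. If $ab=2$, the effective inequalities in (12) become

$$x^1_1\ge2^{1/b}|d_0|^a,\qquad x^0_2\ge|x^1_1|^b,$$

so $Q(d)=2(1-\rho)d_0^2$ on $C_1$.

## 6 Curvature missed by the sigma term

For affine data without curved blocks, Corollary 5.3 allows only the values $0$ and $+\infty$. We now show that this conclusion fails when the blocks at the origin are unrestricted.

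Let $H:\mathbb R^n\to\mathbb R^{3p}$ be linear, with image meeting $\operatorname{int}\mathcal K_{\exp}^p$. We allow $p=0$. Let $u=u(\zeta)$ be a linear form on $\mathbb R^n$. In the variables $\zeta$ and $(a,v,s_1,s_2,s_3,\nu,\pi,w)$, minimize $w$ subject to $H\zeta\in\mathcal K_{\exp}^p$ and to membership in $\mathcal K_{\exp}$ of the seven vectors

$$\begin{gathered}
(u,1,a),\qquad(-u/2,v,a),\\
(-u,w,s_1),\qquad(-s_1,w,s_2),\qquad(-s_2,w,s_3),\\
(\pi,w,\nu),\qquad(2v-2\nu-\pi,\ s_3,\ \nu).
\end{gathered}\tag{18}$$

**Theorem 6.1 (Hidden curvature).** *The origin is a minimizer of this problem and satisfies Robinson's constraint qualification. One block lies on the nonexposed ray and all others lie at the origin. The critical cone is*

$$C=\{(\zeta,0):H\zeta\in\mathcal K_{\exp}^p,\ u(\zeta)\ge0\},$$

*and $Q(\zeta,0)=2u(\zeta)^2$ on $C$.*

*Proof.* Feasibility implies $w\ge0$. A strictly feasible point is given by a small $\zeta$ with $H\zeta$ interior, together with $a=\frac12$, $w=3$ and $v=s_i=\nu=\pi=1$. Since the data are affine, Robinson's constraint qualification follows.

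A critical direction has $w=0$ and satisfies the six homogeneous constraints in (18). A vector of $\mathcal K_{\exp}$ with second coordinate zero has third coordinate zero and first coordinate nonpositive. This gives $u\ge0$, $s_1=s_2=s_3=\nu=0$ and $2v\le\pi\le0$. The second block gives $v\ge0$, so $v=\pi=a=0$. Conversely, the stated directions are clearly critical.

If $u(\zeta)=0$, the ray through $(\zeta,0)$ is feasible and $Q=0$. It remains to study $u\downarrow0$. Put $\tau=\log(1/u)$, and let $\varphi$ be the inverse of $s\log(1/s)$ near $0$. Then $\varphi(u)\sim u/\tau$.

The first two constraints in (18) say that $u\le a\log(1/a)$ and $v\ge ae^{-u/(2a)}$. Hence

$$v^2\ge a^3\ge\varphi(u)^3\sim u^3/\tau^3, \tag{19}$$

with equality throughout for $a=\varphi(u)$ and $v=a^{3/2}$. By (9), the last two constraints are solvable exactly when $v\le\sqrt{ws_3}$.

With $s_0=u$, the middle constraints say that $s_i\log(s_i/w)\le s_{i-1}$. Fix $\kappa>0$ and set $w=\kappa u^2$. If $s$ is a fixed positive multiple of $u/\tau^i$, then $\log(s/w)\sim\tau$. By induction, the largest admissible values satisfy

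$$s_i\sim u/\tau^i\qquad(i=1,2,3).$$

So the largest value of $ws_3$ is asymptotic to $\kappa u^3/\tau^3$.

Compare this with (19). For $\kappa<1$ and small $u$ the system is infeasible, and it stays infeasible if $w$ is decreased. For $\kappa>1$ and small $u$ it is feasible, with the values above and

$$\nu=\sqrt{ws_3},\qquad\pi=\nu\log(w/\nu).$$

All eight additional variables are then $o(u)$. Taking the first variable to be $t\zeta$ and letting $\kappa\downarrow1$ gives $Q(\zeta,0)\le2u(\zeta)^2$. The infeasibility for $\kappa<1$ gives the reverse inequality. ∎

For example, take $p=0$, $\zeta=u$, and objective $w-\rho u^2$. Quadratic growth holds for $\rho<1$, and the origin is not a local minimizer for $\rho>1$. The sigma term cannot locate this threshold. The six blocks at the origin contribute zero, and the second-order tangent set of the first block is empty when $u>0$.

Moreover, $H$ is an arbitrary strictly feasible system. After minimizing $Q$ over some coordinates of $\zeta$, we obtain twice the squared optimal value of the exponential cone program

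$$\inf\{u(\zeta):H\zeta\in\mathcal K_{\exp}^p,\ u(\zeta)\ge0\},$$

with the other coordinates as parameters. Such programs therefore do occur as curvature terms of NECO, even when no block lies on the curved boundary.

## 7 Discussion and conclusion

Under a local error bound, the second-order behavior of a nonlinear program over tame proper cones is described exactly by a linear conic model. For three-dimensional cones away from the origin, exponential cones and linear constraints suffice to write this model. The exponential cone thus governs the second-order theory of all tame proper perspective cones at such points.

The results differ in how explicit they are. Theorem 3.4 covers every position of the blocks, and a proposed scaling can be checked through (B1) and (B2). However, Proposition 3.3 finds a scaling by a limit of central points, which is not a finite algorithm. Theorem 5.2 gives a finite construction under the assumptions of Section 5, and Corollary 5.3 reduces it to linear programming for NECO.

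Two questions remain. The first is to find a finite procedure for the scaling when nonpolyhedral blocks lie at the origin without an interior multiplier. Theorem 6.1 shows that such a procedure must follow cancellations between powers of logarithms. The second is to classify the limit cones of nonsymmetric cones of higher dimension, such as the quantum relative entropy cone.
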